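\documentclass[11pt,reqno]{amsart}
\usepackage{a4wide,amsmath,amssymb}
\newcommand{\mean}{\mathbb E}
\newcommand{\prob}{\mathbb P}
\newcommand{\de}{{\rm d}}
\newcommand{\R}{\mathbb R}
\newcommand{\real}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\epsilon}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\begin{document}

\title{Dependent queues with the busy period of M/M/1}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether the fluctuations of a single server queue reveal the dependence between a service time and the next inter-arrival time. For any two rates we construct dependent exponential times such that the waiting time process, and the busy and idle periods, each taken jointly with the number served, have exactly their M/M/1 laws. The smooth, compactly supported directions in which M/M/1 can be deformed without changing the joint law of busy period and number served are shown to be the antisymmetric ones. Replacing the idle period by the busy cycle restores uniqueness, among all queues whose increment takes both signs and satisfies Cram\'er's condition. No moments are assumed.
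\end{abstract}

\maketitle

\section{Introduction}

When the service time $B$ of a customer may depend on the time $A$ until the next arrival, waiting times and idle periods still involve only the law of $B-A$. The busy period involves more. B\u adil\u a \cite{Badila} extended Hewitt's inversion formula \cite{Hewitt} in order to represent it, for an arbitrary joint law, by a Cauchy integral in the kernel $h(\xi,s-\xi)$, where $h$ is the transform of $(B,A)$. He noted that under independence this integral becomes the one of Kingman \cite{Kingman}. As $\xi$ and $s$ vary, the kernel runs through the whole joint transform. One may therefore hope to improve the representations of \cite{Badila} to a one-to-one correspondence between inputs and performance measures, or at least to show that Kingman's formula holds only under independence.

We show that both improvements are impossible, already at the M/M/1 queue. Write $N$ for the number served in a busy period, $P$ for its length and $I$ for the idle period that follows. There are dependent exponential $A$ and $B$ for which $(N,P)$, $(N,I)$ and the waiting time process have their M/M/1 laws. This covers every quantity evaluated in \cite{Badila}. The examples are small deformations of the independent law, but the identities are exact, and the deformations fill an infinite-dimensional space of directions.

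We also find what has to be changed to get uniqueness. If $B-A$ takes both signs and satisfies Cram\'er's condition, then the laws of $(N,P)$ and $(N,P+I)$ determine the law of $(B,A)$ within this class. The same is true for any two non-proportional combinations of $P$ and $I$ with non-negative coefficients, unless one of them is a multiple of $I$, in which case it is false. In insurance terms, with zero initial capital, $N$ is the number of claims until ruin, $P$ the time to ruin, $I$ the deficit and $P+I$ the total amount claimed. Thus the total amount claimed can complete the information in the time to ruin, while the deficit cannot.

The queueing literature on dependence mostly goes from the input to the performance measures. Conolly and Choo \cite{ConollyChoo} and Langaris \cite{Langaris} treat correlated queues with exponential marginals, and Badila, Boxma and Resing \cite{BBR} compare waiting times under several kinds of correlation. In the opposite direction, some loss of information is familiar. By Sparre Andersen's theorem, $N$ has the same law for all symmetric continuous increments \cite[XII.7]{Feller}. Also, replacing $A$ by $B+\alpha(A-B)$, $0<\alpha<1$, does not affect $(N,P)$. The latter change, however, alters the arrival process and the idle period.

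The closest results concern random walks on the line. Chaumont and Doney \cite{CD} conjectured that a walk which can step upwards is determined by its upward space-time Wiener--Hopf factor, and proved it in several cases, some with exponential moments. Kwa\'snicki \cite{Kwasnicki} proved the conjecture in general, for finite measures. Applied after an exponential tilt in $B$, his theorem shows that the trivariate law of $(N,P,I)$ determines that of $(B,A)$ whenever $\prob(B<A)>0$. These results use the factor as a function of its space argument. Our uniqueness proof shows that, for a two-sided walk with an exponential moment and under Cram\'er's condition, \emph{two values} of the space argument are enough.

Section \ref{sec deformation} constructs the examples. It rests on a change of variable that leaves a whole family of integrals fixed, in the spirit of Boole's transformation (see \cite{Glasser}). The implicit equation defining it is of the kind met when Burgers' equation is solved by characteristics. Section \ref{sec inverse} proves uniqueness by studying the Wiener--Hopf factor at a branch point. Section \ref{sec examples} gives further examples, one of which has positive correlation, the M/M/1 busy period, and a larger mean waiting time than M/M/1.

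\section{On a change of variable in the busy period integral}\label{sec deformation}

\subsection*{Preliminaries}

Let $(B_i,A_i)$ be independent copies of a vector $(B,A)$ with law $H$ on $[0,\infty)^2$ and transform $h(s_1,s_2)=\mean e^{-s_1B-s_2A}$. Put
\[
b_n=\sum_{i=1}^nB_i,\quad S_n=\sum_{i=1}^n(B_i-A_i),\quad N=\inf\{n\ge1:S_n<0\},\quad P=b_N,\quad I=-S_N.
\]
Stability is not assumed. Laws involving $P$ or $I$ are taken on $\{N<\infty\}$ and may be defective.

For a fixed $s\ge0$, which we suppress from the notation, let $\nu(\de x)=\mean[e^{-sB};B-A\in\de x]$ and
\begin{equation}\label{def f}
f(w)=\int e^{wx}\,\nu(\de x),\qquad m_n(c)=\int_{(-\infty,0)}e^{cx}\,\nu^{*n}(\de x),\quad c\ge0.
\end{equation}
Then $f(w)=h(s-w,w)$ is the kernel of \cite{Badila}, with $w=s-\xi$. The Spitzer--Baxter identity (\cite{Kingman}, \cite[Prop.~1]{Badila}) states that
\begin{equation}\label{Spitzer}
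1-\mean[z^Ne^{-sP-cI};N<\infty]=\exp\Big\{-\sum_{n=1}^\infty\frac{z^n}{n}m_n(c)\Big\},\qquad |z|<1.
\end{equation}
So, for $\kappa\ge0$, two queues have the same law of $(N,P+\kappa I)$ if and only if they have the same numbers $m_n(\kappa s)$ for all $n$ and all $s>0$. It is enough to have this for all large $s$.

Take a real $\omega\ne c$ with $f(\omega)<\infty$. Set $\chi(\de x)=e^{\omega x}\nu(\de x)$, and let $\psi(x)=e^{(c-\omega)x}1_{\{x<0\}}$ if $c>\omega$, and $\psi(x)=-e^{(c-\omega)x}1_{\{x\ge0\}}$ if $c<\omega$. In both cases
\begin{equation}\label{psi}
m_n(c)=1_{\{c<\omega\}}f(c)^n+\int\psi\,\de\chi^{*n},\qquad \int e^{-itx}\psi(x)\,\de x=\frac1{c-\omega-it}.
\end{equation}
The first term is absent when $c>\omega$, and finite by convexity when $c<\omega$. If $f(\omega+it)$ is integrable in $t$, Fourier inversion gives
\begin{equation}\label{inversion}
m_n(c)=1_{\{c<\omega\}}f(c)^n+\frac1{2\pi i}\int_{\real w=\omega}\frac{f(w)^n}{c-w}\,\de w .
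\end{equation}

Fix $\lambda,\mu>0$. Let $H_0$ be the law of independent exponential $B$ and $A$ with rates $\mu$ and $\lambda$. In the variables
\[
p=s_1+\mu,\qquad q=s_2+\lambda,\qquad \sigma=p+q,
\]
its transform is $h_0=\lambda\mu/(pq)$. Let $\mathcal M$ be the Banach algebra of finite signed measures on $[0,\infty)^2$, with convolution and the total variation norm. We identify $v\in\mathcal M$ with the function $\iint e^{-pb-qa}v(\de b,\de a)$ on $\real p,\real q\ge0$, which is bounded by $\|v\|$.

A \emph{test function} is a real, smooth function $\gamma(b,a)$ with compact support in $(0,\infty)^2$, and $\hat\gamma(p,q)$ is its Laplace transform. Multiplying $\hat\gamma$ by $p$ or $q$ amounts to applying $\partial_b$ or $\partial_a$ to $\gamma$. We also use the coordinates $x=a+b$, $y=a-b$, in which $pb+qa=\frac12\sigma x-\frac12(p-q)y$. If $\gamma$ is symmetric, that is, even in $y$, then $\hat\gamma(p,q)=G(pq,\sigma)$ for the entire function
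\[
G(u,\sigma)=\iint\gamma\,e^{-\sigma x/2}\cosh\big(y\sqrt{\sigma^2/4-u}\,\big)\,\de b\,\de a .
\]

\begin{Lemma}\label{lemma series}
Let $\gamma$ be a symmetric test function and $Q(p,q,u)$ a real polynomial. Then
\[
Q(p,q,pq+v)\,G(pq+v,\sigma)=\sum_{j\ge0}C_j(p,q)\,v^j,
\]
where $C_j\in\mathcal M$ and $\sum_j\|C_j\|R^j<\infty$ for every $R>0$.
\end{Lemma}

\begin{proof}
Choose $L$ so that $\gamma$ is supported in the square $[1/L,L]^2$, and set
\[
(\mathcal T\gamma)(x,y)=-\frac12\int_y^\infty t\,\gamma(x,t)\,\de t .
\]
The integrand is odd in $t$, so $\mathcal T\gamma$ is again a symmetric test function supported in the square. On such functions $\mathcal T$ is bounded in every $C^d$ norm. With $r=\sqrt{\sigma^2/4-u}$, an integration by parts gives
\[
\int(\mathcal T\gamma)\cosh(yr)\,\de y=-\int\gamma\,\frac{y\sinh(yr)}{2r}\,\de y=\int\gamma\,\partial_u\cosh(yr)\,\de y .
\]
Hence $\partial_u^jG(pq,\sigma)$ is the transform of $\mathcal T^j\gamma$. Its product with a fixed polynomial in $p,q$ lies in $\mathcal M$, with a norm that grows at most geometrically in $j$. The lemma follows from Taylor's formula in $u$.
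\end{proof}

In particular, the expression in Lemma \ref{lemma series} defines a bounded Lipschitz map from the unit ball of $\mathcal M$ to $\mathcal M$. If $v$ is instead a complex number with $|v|\le1$, the expression and its derivative in $v$ are bounded uniformly over $\real p,\real q\ge0$.

\begin{Theorem}[\textbf{Undetected dependence}]\label{thm example}
For all $\lambda,\mu>0$ and $\kappa\ge0$ there is a law $H$ with a positive density on $(0,\infty)^2$ such that
\begin{enumerate}
\item[(i)] $B$ and $A$ are exponential with rates $\mu$ and $\lambda$, and are not independent;
\item[(ii)] $B-A$, and hence the walk $(S_n)$ and the pair $(N,I)$, have the same laws as under $H_0$;
\item[(iii)] $(N,P+\kappa I)$ has the same law as under $H_0$.
\end{enumerate}
Such laws form curves through $H_0$ whose tangents span an infinite-dimensional space.
\end{Theorem}

\begin{Remark}
For $\kappa=0$ this queue has Poisson arrivals, i.i.d.\ exponential services, and the busy period, idle period and waiting time process $(W_n)$ of M/M/1. The sojourn time $W_n+B_n$ also has its M/M/1 law, because $W_n$ is independent of $(B_n,A_n)$. So does the queue length found by any given customer. Indeed, customer $n+j$ finds at least $j$ others precisely when $W_n+(B_n-A_n)-(A_{n+1}+\dots+A_{n+j-1})>0$, and these three terms are independent and have their M/M/1 laws.
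\end{Remark}

The theorem is a special case of the following construction.

\begin{Proposition}\label{prop deformation}
Let $\kappa\ge0$ and $\ell=s_2-\kappa(s_1+s_2)$. Let $\gamma$ be a symmetric test function, and $\Lambda$ the test function with $\hat\Lambda=\ell\,(p-q)\hat\gamma$. For all sufficiently small real $\eps$ there is a probability law $H_\eps$ with density
\begin{equation}\label{density}
\lambda\mu\,e^{-\mu b-\lambda a}\big[1-\eps\Lambda(b,a)+O(\eps^2)\big],\qquad\text{uniformly in }a,b\ge0,
\end{equation}
under which $(N,P+\kappa I)$ has the same law as under $H_0$. Its transform $h_\eps$ equals $h_0$ at every point with $\real p,\real q>0$ where $\ell\hat\gamma=0$.
\end{Proposition}

\begin{proof}
We solve the equations
\begin{equation}\label{implicit}
u=(p-\delta)(q+\delta),\qquad \delta=\eps\,\ell\,u^2G(u,\sigma),
\end{equation}
and take $h_\eps=\lambda\mu/u$. With $u=pq+v$, the first equation reads $v=(p-q)\delta-\delta^2$. By Lemma \ref{lemma series}, both $\delta$ and $(p-q)\delta$ are maps from the unit ball of $\mathcal M$ to $\mathcal M$ whose bounds and Lipschitz constants are $O(\eps)$. For small $\eps$ the contraction principle gives a solution with $\|v\|=O(\eps)$ and $\|\delta\|=O(\eps)$. It is the limit of the iteration started at $v=0$. At a point where $\ell\hat\gamma=0$ all the iterates vanish, and so does $v$.

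To see that $h_\eps$ is the transform of a positive density, put
\[
\beta=\eps\,\ell\,u\,G(u,\sigma)\,(p-q-\delta).
\]
Lemma \ref{lemma series} shows that $\beta\in\mathcal M$ and $\|\beta-\eps\,pq\hat\Lambda\|=O(\eps^2)$. Since $u\beta=v$, we have $u(1-\beta)=pq$. Thus, for $\real p,\real q>0$,
\[
h_\eps=\frac{\lambda\mu}{pq}(1-\beta),
\]
which is the transform of $\lambda\mu e^{-\mu b-\lambda a}\big[1-\beta([0,b]\times[0,a])\big]$. This function has the form (\ref{density}) and is positive for small $\eps$. Its integral is $1$, because $\ell=0$ at $s_1=s_2=0$.

It remains to show that $m_n(\kappa s)$ does not depend on $\eps$. Fix $n\ge1$ and $s\ge6$, put $c=\kappa s$, and restrict all functions to $(s_1,s_2)=(s-w,w)$. Then $\sigma=s+\lambda+\mu$ is constant and $\ell=w-c$. With $w_*=(s+\mu-\lambda)/2$,
\[
p=\frac\sigma2-(w-w_*),\qquad q=\frac\sigma2+(w-w_*),\qquad pq=U(w):=\frac{\sigma^2}4-(w-w_*)^2 .
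\]
Writing $W=w+\delta$ and $k(u)=1+\eps u^2G(u,\sigma)$, equations (\ref{implicit}) become
\begin{equation}\label{change}
u=U(W),\qquad W-c=(w-c)\,k(u).
\end{equation}
The set
\[
\Omega=\{U(w)+v:\ |\real w-w_*|\le1,\ v\in\mathbb C,\ |v|\le1\}
\]
is the sum of a filled parabola and a disc, so it is convex. It lies in $\real u>0$. By the observation after Lemma \ref{lemma series}, $k'$ is bounded and $|k-1|\le\frac12$ on $\Omega$ once $|\eps|$ is below a bound that does not depend on $s$ or $n$. We also take $\eps$ so small that $\|v\|,\|\delta\|\le1$.

Let $\Gamma$ be a line $\real w=\omega$, with $|\omega-w_*|\le1$ and $\omega\ne c$. Differentiating (\ref{change}) logarithmically and multiplying by $u^{-n}$, we get
\begin{equation}\label{three integrals}
\int_{W(\Gamma)}\frac{\de W}{U(W)^n(W-c)}=\int_\Gamma\frac{\de w}{u^n\,(w-c)}+\int_{u(\Gamma)}\frac{k'(u)}{u^nk(u)}\,\de u .
\end{equation}
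The last integral is zero. Indeed, $u(\Gamma)\subset\Omega$ and the integrand is holomorphic on $\Omega$, so the part of the curve with $|\im w|\le T$ may be replaced by its chord. This chord has length $O(T)$, and on it $\real u=T^2+O(1)$.

In the first integral we deform $W(\Gamma)$ to $\Gamma$ through the curves $w+\tau\delta(w)$, $0\le\tau\le1$. They avoid $c$, because
\[
w+\tau\delta-c=(w-c)\big(1+\tau(k(u)-1)\big).
\]
Their real parts are within distance $2$ of $w_*$, so they also avoid the zeros $w_*\pm\sigma/2$ of $U$. Points move by at most $1$ and the integrand decays, so nothing is contributed at infinity. Therefore
\[
\int_\Gamma\frac{\de w}{U(w)^n(w-c)}=\int_\Gamma\frac{\de w}{u^n\,(w-c)} .
\]
The kernels of $H_0$ and $H_\eps$ are $\lambda\mu/U$ and $\lambda\mu/u$, and both are $O(|w|^{-2})$ on $\Gamma$. Thus (\ref{inversion}) applies, and its integral term is the same for the two laws. If $c<\omega$, the other term is the same as well, since at $w=c$ we have $p,q>0$ and $\ell=0$. By (\ref{Spitzer}) the laws of $(N,P+\kappa I)$ agree.
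\end{proof}

\begin{proof}[Proof of Theorem \ref{thm example}]
Let $\gamma_0\ne0$ be any symmetric test function, and apply Proposition \ref{prop deformation} with
\[
\hat\gamma=(p-\mu)(q-\mu)(p-\lambda)(q-\lambda)(p+q-\lambda-\mu)\,\hat\gamma_0 .
\]
This vanishes on the three lines $s_1=0$, $s_2=0$ and $s_1+s_2=0$. Hence $A$, $B$ and $B-A$ keep their laws. The map $\gamma_0\mapsto\Lambda$ is linear and injective, which gives the statement about tangents. It also shows, by (\ref{density}), that $H_\eps\ne H_0$ for small $\eps\ne0$. Since $H_\eps$ has the marginals of $H_0$, it is not a product measure.
\end{proof}

\subsection*{The directions that can be hidden}

For the busy period itself, the construction reaches every smooth, compactly supported direction that can be reached at all. Given a test function $g$, let
\[
\dot H_g(\de b,\de a)=-\mu\,\partial_a\big[e^{-\mu b-\lambda a}g(b,a)\big]\,\de b\,\de a .
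\]
Under $H_0+\eps\dot H_g$ the law of $B$ is unchanged and
\[
\prob(A>a\mid B=b)=e^{-\lambda a}\,[1+\eps g(b,a)].
\]
Every perturbation of the density by a test function that preserves the law of $B$ is of this form.

\begin{Theorem}\label{thm directions}
For a test function $g$, the following are equivalent:
\begin{enumerate}
\item[(a)] there are laws $H_\eps=H_0+\eps\dot H_g+o(\eps)$, the error being measured in total variation as $\eps\to0$, under all of which $(N,P)$ has its M/M/1 law;
\item[(b)] $g(b,a)=-g(a,b)$ for all $a,b$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Assume (b), so that $g$ is odd in $y$. Then $\gamma(x,y)=\frac1{2\lambda}\int_y^\infty g(x,t)\,\de t$ is a symmetric test function with $\lambda(p-q)\hat\gamma=\hat g$. Proposition \ref{prop deformation} with $\kappa=0$ gives $\lambda\Lambda=(\partial_a-\lambda)g$, and (\ref{density}) gives (a).

Assume (a), and take $s$ so large that $w_*>0$. The number $m_n(0)$ is a bounded linear functional of $H^{*n}$, and it is constant along $H_\eps$. The functional therefore vanishes on $H_0^{*(n-1)}*\dot H_g$. We evaluate it by the inversion that led to (\ref{inversion}), with $c=0$ and $\omega=w_*$. The transform of $\dot H_g$ is $-\mu w\,\hat g(p,q)$, which is zero at $w=0$, so
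\[
\int_{-\infty}^\infty\Big(\frac{\sigma^2}4+t^2\Big)^{-(n-1)}\,\hat g\Big(\frac\sigma2-it,\frac\sigma2+it\Big)\,\de t=0,\qquad n\ge1 .
\]
Polynomials in $(\sigma^2/4+t^2)^{-1}$ are uniformly dense among the even continuous functions that have a limit at infinity. Hence the second factor is odd in $t$. This holds for all large $\sigma$, and $\hat g$ is entire, so $\hat g(p,q)+\hat g(q,p)\equiv0$.
\end{proof}

The necessity of (b) is an analogue of the classical fact that means over spheres centred on a hyperplane annihilate exactly the odd functions \cite[Ch.~VI, \S17]{CH}. The converse says that there is no obstruction beyond the first order.

\section{The analysis of the inverse problem}\label{sec inverse}

A finite positive measure $\nu$ on $\R$ satisfies Cram\'er's condition if
\[
\limsup_{|t|\to\infty}\Big|\int e^{itx}\nu(\de x)\Big|<\nu(\R).\tag{C}
\]
This holds whenever $\nu$ has an absolutely continuous component. It implies that $\nu$ is not lattice, so the supremum of the same modulus over $|t|\ge\eta$ is less than $\nu(\R)$ for each $\eta>0$. Condition (C) fails exactly when $e^{i(t_jx-\phi_j)}\to1$ in $\nu$-measure for some $|t_j|\to\infty$ and real $\phi_j$. It is therefore inherited by every finite measure equivalent to $\nu$.

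\begin{Theorem}[\textbf{Uniqueness}]\label{thm unique}
Let $H$ and $\tilde H$ be laws on $[0,\infty)^2$ under each of which $B-A$ satisfies {\rm(C)}. Suppose that $\prob(B<A)>0$ and $\prob(B>A)>0$ under $H$. Let $0\le\kappa_1<\kappa_2$. If, for $i=1,2$, the pair $(N,P+\kappa_iI)$ has the same law under $H$ and $\tilde H$, then $H=\tilde H$.
\end{Theorem}

\begin{Remark}
The choice $\kappa_1=0$, $\kappa_2=1$ gives the busy period and the busy cycle. By Theorem \ref{thm example}, neither of the two pairs can be replaced by $(N,I)$, even if the laws of $A$, $B$ and $B-A$ are supplied as well. Both signs are needed: if $B<A$ almost surely, then $N=1$, and busy period and cycle give only the marginals of $H$. Nor can $N$ be left out. If $H$ is a stable M/M/1 input and $\tilde H$ is the law of $(P,P+I)$ under $H$, the two queues have the same law of $(P,I)$.
\end{Remark}

Theorem \ref{thm unique} follows from a statement about measures on the line, in which $f$ and $m_n$ are defined by (\ref{def f}).

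\begin{Proposition}\label{prop two values}
Let $\nu,\tilde\nu$ be finite positive measures satisfying {\rm(C)}, with $f$ and $\tilde f$ finite on $[0,s]$ for some $s>0$. Suppose that $\nu$ charges both $(-\infty,0)$ and $(0,\infty)$. If $0\le c_1<c_2$ and $m_n(c_i)=\tilde m_n(c_i)$ for all $n\ge1$ and $i=1,2$, then $\nu=\tilde\nu$.
\end{Proposition}

Let $\nu$ be as in the proposition, and let $D\supset[0,s]$ be the real interval on which $f$ is finite. On $D$ the function $f$ is continuous and strictly convex, and it tends to infinity at each end that does not belong to $D$. So it attains a minimum $\zeta_0>0$ at a unique point $\theta$. With heavy tails, $\theta$ may be an endpoint of $D$.

If $D$ has points to the left of $\theta$, the \emph{left branch} $w_-(\zeta)<\theta$ is the solution of $f(w)=\zeta$ for $\zeta$ slightly above $\zeta_0$. The \emph{right branch} $w_+(\zeta)>\theta$ is defined likewise. At least one branch exists. A function on an interval $(\zeta_0,\zeta_0+d)$ will be called meromorphic, or holomorphic, at $\zeta_0$ if it has such an extension to a complex neighbourhood of $\zeta_0$.

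\begin{Lemma}\label{lemma branch}
Neither branch is meromorphic at $\zeta_0$.
\end{Lemma}

\begin{proof}
A branch $w$ tends to $\theta$ as $\zeta\downarrow\zeta_0$, so if it is meromorphic it is holomorphic. Convexity gives $\zeta-\zeta_0\le C|w(\zeta)-\theta|$ near $\zeta_0$, whence $w'(\zeta_0)\ne0$. The inverse of $w$ then continues $f$ analytically through $\theta$, with a non-zero derivative there. By the Pringsheim--Landau theorem, a finite abscissa of convergence of the Laplace transform of a positive measure is a singular point \cite[Ch.~II, Thm.~5b]{Widder}. Thus $\theta$ is interior to $D$, and $f'(\theta)=0$, a contradiction.
\end{proof}

\begin{Lemma}\label{lemma nonreal}
If the left branch exists, there is $\eta>0$ such that $f(w)\notin[\zeta_0,\infty)$ whenever $\theta-\eta\le\real w<\theta$ and $0<|\im w|\le\eta$. The same holds to the right of $\theta$ if the right branch exists.
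\end{Lemma}

\begin{proof}
By reflection it suffices to treat the left branch. Replacing $\nu$ by $\zeta_0^{-1}e^{\theta x}\nu(\de x)$, we may assume that $\theta=0$ and $\zeta_0=1$. Let $(S_n)$ be the walk with step law $\nu$, and define $N$ and $I$ as before. We have $f(-x_0)<\infty$ for some $x_0>0$, and $f(-x)\ge1$ for all $x>0$. Letting $x\downarrow0$ in $(f(-x)-1)/x$ shows that $\mean S_1\le0$. Hence $N<\infty$ almost surely.

By the duality lemma \cite[XII.2]{Feller}, $\sum_{n\ge0}\prob(N>n,\,S_n\in\cdot\,)$ is the renewal measure of the weak ascending ladder heights. It is therefore uniformly bounded on intervals of unit length, and
\[
\mean e^{x_0I}\le f(-x_0)\sum_{n\ge0}\mean[e^{-x_0S_n};N>n]<\infty .
\]
Suppose that $w=-x+it$, with $0<x\le x_0/2$ and $t\ne0$, satisfies $f(w)=\zeta\in[1,\infty)$. The martingale $\zeta^{-n}e^{wS_n}$, stopped at $N$, is dominated by $e^{xI}$. So $\mean[\zeta^{-N}e^{-wI}]=1$, and the imaginary part of this identity gives
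\[
\mean\Big[\zeta^{-N}e^{xI}\,\frac{\sin tI}{t}\Big]=0 .
\]
If such points $w$ accumulated at $0$, then $\zeta\to1$ along them, and dominated convergence would give $\mean I=0$. But $I>0$.
\end{proof}

For $c\ge0$ and large $\zeta$, define the Wiener--Hopf factor
\[
\Phi_c(\zeta)=\exp\Big\{-\sum_{n=1}^\infty\frac{m_n(c)}{n\zeta^n}\Big\}.
\]
The next lemma identifies its singularity. The proof begins by localizing an inversion integral under (C), as in sharp large deviation estimates \cite{BR}.

\begin{Lemma}\label{lemma singularity}
The function $\Phi_c$ continues analytically along $(\zeta_0,\infty)$. For each branch $w_\pm$ that exists,
\[
\Phi_c(\zeta)\,\big(w_\pm(\zeta)-c\big)^{\pm1}
\]
is meromorphic at $\zeta_0$ and not identically zero.
\end{Lemma}

\begin{proof}
Fix a branch, and take $\eta$ from Lemma \ref{lemma nonreal}. By (C), $\sup_{|t|\ge\eta}|f(\theta+it)|<\zeta_0$. As $\omega\to\theta$ from the side of the branch, $e^{\omega x}\nu(\de x)\to e^{\theta x}\nu(\de x)$ in total variation. We can thus fix $\omega$ on this side, interior to $D$ and within $\eta$ of $\theta$, and a number $r\in(0,\zeta_0)$, such that
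\[
|f(\omega+it)|\le r\qquad\text{for }|t|\ge\eta .
\]
We choose $\omega$ so that $c$ is neither equal to $\omega$ nor strictly between $\omega$ and $\theta$, and we put $\zeta_1=f(\omega)>\zeta_0$. We claim that
\begin{equation}\label{local}
m_n(c)=1_{\{c<\omega\}}f(c)^n+\frac1{2\pi i}\int_{\omega-i\eta}^{\omega+i\eta}\frac{f(w)^n}{c-w}\,\de w+O(nr^n).
\end{equation}

With $\psi$ and $\chi$ as in (\ref{psi}) and $0<\tau<1$, let $\psi_\tau(x)$ be the average of $\psi$ over $[x-\tau,x+\tau]$. This function is continuous and has an integrable Fourier transform, so
\[
\int\psi_\tau\,\de\chi^{*n}=\frac1{2\pi}\int_{-\infty}^\infty\frac{f(\omega+it)^n}{c-\omega-it}\,\frac{\sin\tau t}{\tau t}\,\de t .
\]
The range $|t|>\eta$ contributes $O(r^n(1+|\log\tau|))$. On $|t|\le\eta$, dropping the last factor costs $O(\tau\zeta_1^n)$. Moreover $|\psi-\psi_\tau|\le C\tau+1_{[-\tau,\tau]}$, and Esseen's concentration inequality \cite{Esseen} gives
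\[
\chi^{*n}([-\tau,\tau])\le C\tau\int_{|t|\le1/\tau}|f(\omega+it)|^n\,\de t=O(\tau\zeta_1^n+r^n).
\]
Taking $\tau=(r/\zeta_1)^n$ proves (\ref{local}).

Now multiply (\ref{local}) by $\zeta^{-n-1}$ and sum over $n\ge1$. For large $\zeta$,
\begin{equation}\label{logderivative}
\frac{\Phi_c'(\zeta)}{\Phi_c(\zeta)}=\frac{1_{\{c<\omega\}}}{\zeta-f(c)}+J(\zeta)+J_0(\zeta),\qquad
J(\zeta)=\frac1{2\pi i}\int_{\omega-i\eta}^{\omega+i\eta}\frac{\de w}{(c-w)(\zeta-f(w))},
\end{equation}
where $J_0$ is holomorphic in $|\zeta|>r$. By Lemma \ref{lemma nonreal}, the only point of the segment of integration that $f$ maps into $[\zeta_0,\infty)$ is $\omega$. So the integral $J$ is holomorphic near $(\zeta_1,\infty)$, and also near $[\zeta_0,\zeta_1)$.

Since $f'(\omega)\ne0$, there is a small closed disc around $\omega$, not containing $c$, on which $f$ is injective. Replace its vertical diameter, in the path of $J$, by the semicircle on the side of $\theta$. The new integral is holomorphic near $\zeta_1$. For $\zeta$ slightly above $\zeta_1$ it equals $J(\zeta)$. For $\zeta$ slightly below $\zeta_1$ the pole $w_\pm(\zeta)$ lies between the two paths, and by the residue theorem the new integral equals
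\[
J(\zeta)\mp\frac{w_\pm'(\zeta)}{w_\pm(\zeta)-c}.
\]
This expression is analytic on all of $(\zeta_0,\zeta_1)$. Integrating (\ref{logderivative}), we see that $\Phi_c$ continues along $(\zeta_0,\infty)$, and that on $(\zeta_0,\zeta_1)$
\[
\Phi_c(\zeta)=\big(\zeta-f(c)\big)^{1_{\{c<\omega\}}}\,\big(w_\pm(\zeta)-c\big)^{\mp1}R(\zeta),
\]
with $R$ holomorphic and non-zero at $\zeta_0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop two values}]
By hypothesis $\Phi_{c_i}=\tilde\Phi_{c_i}$ for $i=1,2$. Lemmas \ref{lemma branch} and \ref{lemma singularity} show that $\Phi_{c_1}$ is not meromorphic at $\zeta_0$.

The measure $\tilde\nu$ charges $(-\infty,0)$, because $\tilde m_1(c_1)=m_1(c_1)>0$. It also charges $(0,\infty)$, for otherwise $\tilde m_n(c_1)=\tilde f(c_1)^n-\tilde\nu(\{0\})^n$ and $\tilde\Phi_{c_1}$ would be rational. So the three lemmas apply to $\tilde\nu$ as well. Both $\zeta_0$ and $\tilde\zeta_0$ are then the first point at which the continuation of $\Phi_{c_1}$ down the real axis fails, and $\zeta_0=\tilde\zeta_0$.

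Suppose that $\nu$ and $\tilde\nu$ have branches $w$ and $\tilde w$ on the same side. By Lemma \ref{lemma singularity}, the ratios $R_i=(\tilde w-c_i)/(w-c_i)$ are meromorphic at $\zeta_0$. Eliminating $\tilde w$, we find
\[
(R_1-R_2)\,w=c_1(R_1-1)-c_2(R_2-1).
\]
Lemma \ref{lemma branch} forces $R_1\equiv R_2$, and then $R_1\equiv1$ because $c_1\ne c_2$. Thus $w=\tilde w$. Consequently $f=\tilde f$ on an interval, and $\nu=\tilde\nu$.

In the remaining case one measure has only a left branch and the other only a right branch. Call the two branches $w$ and $\tilde w$. One of the minimizers is the right end of an interval containing $[0,s]$, and the other is the left end of such an interval, so $\theta\ne\tilde\theta$. Lemma \ref{lemma singularity} now shows that $(w-c_i)(\tilde w-c_i)$ is meromorphic at $\zeta_0$ for $i=1,2$. Then $w+\tilde w$ and $w\tilde w$ are meromorphic there, and being bounded they are holomorphic. So $w$ is a root of a monic quadratic with holomorphic coefficients, whose discriminant at $\zeta_0$ is $(\theta-\tilde\theta)^2\ne0$. Hence $w$ is holomorphic at $\zeta_0$, contrary to Lemma \ref{lemma branch}.
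\end{proof}

\begin{proof}[Proof of Theorem \ref{thm unique}]
Fix $s>0$. The measure $\nu(\de x)=\mean[e^{-sB};B-A\in\de x]$ is equivalent to the law of $B-A$. It therefore satisfies (C) and charges both half-lines. Also $f(w)=h(s-w,w)\le1$ on $[0,s]$. In the same way $\tilde\nu$ satisfies (C), and $\tilde f\le1$ on $[0,s]$. By (\ref{Spitzer}), Proposition \ref{prop two values} applies with $c_i=\kappa_is$. So $h(s-w,w)=\tilde h(s-w,w)$ for $0\le w\le s$. As $s$ is arbitrary, $H=\tilde H$.
\end{proof}

\section{Examples}\label{sec examples}

The laws in Theorem \ref{thm example} are uncorrelated, since $B-A$ keeps its variance. If the law of $B-A$ is left free, a non-zero correlation can be hidden as well.

\vspace{.2cm}
\textbf{Example 1} (Positive correlation with longer waits). Let $\lambda<\mu$. Take a smooth $\varphi\ge0$, not identically zero, with compact support in $(0,\infty)$. Apply Proposition \ref{prop deformation} with $\kappa=0$ and
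\[
\hat\gamma=(p-\mu)(q-\mu)\,\hat\varphi(p)\hat\varphi(q).
\]
Both marginals and the law of $(N,P)$ are those of M/M/1. By (\ref{density}),
\begin{equation}\label{expansion}
h_\eps=h_0-\eps\lambda\mu\,s_1s_2\,(p-q)(q-\mu)\,\hat\varphi(p)\hat\varphi(q)+O(\eps^2),
\end{equation}
uniformly when $\real p$ and $\real q$ are bounded away from $0$. The mixed derivative at the origin gives
\[
\operatorname{Cov}(A,B)=\eps\lambda\mu(\mu-\lambda)^2\,\hat\varphi(\mu)\hat\varphi(\lambda)+O(\eps^2).
\]
The stationary waiting time $M$ has mean $\sum_n\mean S_n^+/n$, by Spitzer's formula. Take $s=0$ and integrate along $w=w_*+it$, where $w_*=(\mu-\lambda)/2>0$. On this line $|f_\eps|\le f_\eps(w_*)<1$ for small $\eps$, and $\mean S_n^+=\frac1{2\pi}\int f_\eps(w)^nw^{-2}\,\de t$. Thus
\[
\mean M=-\frac1{2\pi}\int_{-\infty}^\infty\frac{\log[1-f_\eps(w)]}{w^2}\,\de t .
\]
On the same line $s_1=-w$, $s_2=w$, $p=\bar q$, $p-q=-2it$ and $q-\mu=-\bar w$. The coefficient of $\eps$ in (\ref{expansion}) is therefore $2it\lambda\mu\,w^2\bar w\,|\hat\varphi(q)|^2$. Keeping the even part in $t$, we obtain
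\[
\mean M=\frac{\lambda}{\mu(\mu-\lambda)}+\frac{\eps\lambda\mu}{\pi}\int_{-\infty}^\infty\frac{t^2\,|\hat\varphi(q)|^2}{1-\lambda\mu/|q|^2}\,\de t+O(\eps^2),\qquad q=\frac{\lambda+\mu}2+it .
\]
The integral is positive. For small $\eps>0$ the correlation is positive and the mean wait exceeds that of M/M/1, and for small $\eps<0$ both conclusions are reversed. So the two marginals and the law of $(N,P)$ determine neither the sign of the correlation nor the mean waiting time.

\vspace{.2cm}
\textbf{Example 2} (Erlang queues and random sums). Let $(\pi_j)_{j\ge1}$ be a probability distribution, and let $H$ be as in Theorem \ref{thm example}. Consider the laws $\sum_j\pi_jH^{*j}$ and $\sum_j\pi_jH_0^{*j}$. For phase-type $\pi$, such random sums are the Markov modulated inputs of \cite[Example~2]{Badila}. The two laws are different, because the generating function of $\pi$ is strictly increasing on $(0,1)$. They have the same marginals and the same increments. They also have the same law of $(N,P+\kappa I)$, since passing to the random sum replaces $m_n$ by $\sum_j(\pi^{*n})_j\,m_j$. Taking for $\pi$ the unit mass at $j$ shows that Theorem \ref{thm example} holds for every $E_j/E_j/1$ queue, with Erlang in place of exponential marginals.

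\vspace{.2cm}
\textbf{Concluding remarks.}
The integrals of \cite{Badila} lose information for a simple reason. The busy period integral tests the kernel against the single form $\de w/w$, and rescaling $w$ by a function of the kernel adds only an exact differential. The idle period constrains the kernel only at $s=0$. The busy cycle brings in a second form $\de w/(w-s)$ for every $s>0$, and under the hypotheses of Theorem \ref{thm unique} no non-trivial rescaling respects both.

Three questions remain open here. We do not know how large a correlation can be hidden from the M/M/1 busy period, as our construction needs $\eps$ to be small. We have not described all the inputs that admit such deformations. Finally, we do not know whether Cram\'er's condition can be removed from Theorem \ref{thm unique}.

\end{document}
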